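# The Exact Price of a Variance Constraint in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hou, Tan and Zhong bounded the sample complexity of variance-constrained best arm identification by a hardness parameter built from mean gaps and variance gaps. We determine how small such a parameter can be made. The main tool is a formula for the least Kullback–Leibler divergence between two distributions with prescribed variances. On $[0,1]$ the minimum is attained by Bernoulli laws. Among $\sigma$-sub-Gaussian laws it is attained by symmetric three-point laws rather than by Gaussians. When there is no suboptimal arm, this gives the exact worst-case sample complexity, to first order in $\ln(1/\delta)$, in both models. For sub-Gaussian rewards we prove lower and upper bounds that match up to universal constants for all values of the gaps. In particular, the $\sigma^4$ growth of the known upper bound improves to $\sigma^2\ln\sigma$ and no further. We also obtain tail bounds for the sample variance with optimal exponents.

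**Index Terms**—Best arm identification, risk-aware bandits, minimax lower bounds, sample variance.

## I. Introduction

In best arm identification (BAI), a learner samples from $N$ unknown reward distributions until it can name the one with the largest mean, with error probability at most $\delta$. A treatment or an asset with a high mean may still be too volatile to use. Hou, Tan and Zhong [1] therefore asked for the best arm among those whose variance does not exceed a threshold.

Their algorithm, VA-LUCB, needs $O(H\ln(H/\delta))$ samples, where the hardness parameter $H$ is a function of the gaps. Resolving a variance gap $\Delta^{\mathrm v}$ contributes $1/(\Delta^{\mathrm v})^2$ to $H$ for rewards in $[0,1]$ [1, Theorem 1]. It contributes $128\sigma^4/(\Delta^{\mathrm v})^2$ for $\sigma$-sub-Gaussian rewards [1, Theorem 3]. The accompanying lower bound is proved for Bernoulli arms, carries an instance-dependent constant, and has no sub-Gaussian counterpart.

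For a gap in the mean, the correct price is classical. Among laws with prescribed means, the closest pair in Kullback–Leibler (KL) divergence is Bernoulli in the bounded model and Gaussian in the sub-Gaussian model. We solve the same extremal problem for the variance and use it to find the smallest achievable hardness parameter.

### A. Literature Review

BAI under a quantile constraint was studied by David *et al.* [2]. Constraints on the means of additional coordinates are treated in [3]–[5]. Lardy *et al.* [6] give asymptotically optimal algorithms when each arm has a cost that may depend on its reward. Instance-wise asymptotic optimality is also studied in [7]–[9], where the complexity is an optimization problem involving the full reward distributions. We ask instead for its worst value given the gaps, since this is what limits any bound of the form in [1]. Lu *et al.* [10] answer such a question up to constants for unconstrained BAI with given means and variances.

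Concentration of the sample variance of bounded variables was studied by Maurer and Pontil [11]. Martinez-Taboada and Ramdas [12] give confidence intervals whose width matches the oracle Bernstein width to first order, at a fixed confidence level. The regime relevant here is a fixed gap with $\delta\to0$.

Nishiyama and Sason [13] minimize the KL divergence on the real line given both means and both variances. Their infimum is zero when the means agree, so it does not price a variance gap. Birrell [14] gives a dual formula for the largest variance in a KL ball around a given law. Atouani *et al.* [15] compute the optimal sub-Gaussian parameter of three-point laws, which makes our formula easy to evaluate. We are not aware of an earlier solution of either extremal problem considered below.

### B. Contributions

Theorem 1 gives the least divergence $\kappa(v,w)$ between laws with variances $v$ and $w$, in both models and with the means left free. It yields tail bounds for the sample variance with optimal exponents (Corollary 1).

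Theorem 3 is a lower bound for all algorithms. It charges $1/\kappa$ for each variance gap that must be resolved. In the sub-Gaussian model it also prices every suboptimal arm.

Theorem 2 shows that an algorithm which does not know the gaps pays these prices. The coefficient on the variance terms is arbitrarily close to one, and the coefficient on the other terms does not depend on the instance. The algorithm also has a non-asymptotic guarantee whose order is never worse than those in Theorems 1 and 3 of [1].

## II. Problem Setup

We follow the notation of [1], but abbreviate the threshold $\bar\sigma^2$ to $s$. Arm $i\in[N]$ yields i.i.d. rewards from a law $\nu_i$ with mean $\mu_i$ and variance $\sigma_i^2$. The learner is told that all arms belong to one of two *models*:

- $\mathcal B$, the laws on $[0,1]$;
- $\mathcal G_\sigma$, the laws with $\mathbb E e^{t(X-\mathbb EX)}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

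In the bounded model we set $\sigma=1/2$, so that $\mathcal B\subset\mathcal G_\sigma$ by Hoeffding's lemma. In both models the variances range over $[0,\sigma^2]$. We take $0<s<\sigma^2$ and $0<\delta<1/2$.

The feasible set is $\mathcal F=\{i:\sigma_i^2\le s\}$. As in [1], an *instance* must have either $\mathcal F=\emptyset$ or a unique best feasible arm $i^\star$ with $\sigma_{i^\star}^2<s$. The *suboptimal* arms form $\mathcal S=\{i:\mu_i<\mu_{i^\star}\}$, with $\mathcal S=\emptyset$ if $\mathcal F=\emptyset$. The *risky* arms form $\mathcal R=[N]\setminus\mathcal S$, so every risky arm other than $i^\star$ is infeasible. The gaps are $\Delta_i^{\mathrm v}=|\sigma_i^2-s|$ and, for $i\in\mathcal S$, $\Delta_i=\mu_{i^\star}-\mu_i$.

An algorithm is $\delta$-PAC if, on every instance in the model, it stops with the correct answer ($i^\star$ or "infeasible") with probability at least $1-\delta$. Let $\tau$ be its number of pulls. Let $\tau_\delta^\star(\nu)$ be the infimum of $\mathbb E_\nu[\tau]$ over $\delta$-PAC algorithms.

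The *gap profile* of an instance consists of the sets $\mathcal F$ and $\mathcal S$, the mean gaps, and the variance gaps of the arms outside $\mathcal F\cap\mathcal S$. These are the data from which the hardness parameters $H_{\mathrm{VA}}$ and $H^{(\sigma)}_{\mathrm{VA},N}$ of [1] are computed. For a given model, threshold and profile, define
$$
H^\star=\sup_{\nu}\ \limsup_{\delta\downarrow0}\frac{\tau_\delta^\star(\nu)}{\ln(1/\delta)},\tag{1}
$$
where the supremum is over instances with that profile. No gap-based upper bound can have a leading coefficient below $H^\star$.

We write $d(p,q)$ for the KL divergence between $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$. The letter $C$ denotes a universal constant that may change from line to line.

## III. The Price of a Variance Gap

In the bounded model, let $a(v)=(1-\sqrt{1-4v})/2$, so that $\mathrm{Bern}(a(v))$ has variance $v$. Define
$$
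\kappa(v,w)=d\big(a(v),a(w)\big).\tag{2}
$$

For the sub-Gaussian model, let $\mathrm{Tri}(v,A)$, with $0\le v\le A$, put mass $v/(2A)$ on each of $\pm\sqrt A$ and the rest on $0$. It has variance $v$ and moment generating function
$$
1+\frac vA\big(\cosh(t\sqrt A)-1\big)=1+v\sum_{j\ge1}\frac{A^{j-1}t^{2j}}{(2j)!},\tag{3}
$$
which is nondecreasing in both $v$ and $A$. For $0<v\le\sigma^2$, let $A_\sigma(v)$ be the largest $A$ with $\mathrm{Tri}(v,A)\in\mathcal G_\sigma$. Define
$$
\kappa(v,w)=d\Big(\frac vA,\frac wA\Big),\qquad A=A_\sigma(\max\{v,w\}).\tag{4}
$$
In both models, $\kappa(\cdot,w)$ is continuous and decreasing on $[0,w]$.

**Lemma 1.** *The function $A_\sigma$ is nonincreasing and satisfies*
$$
\sigma^2\max\Big\{3,\,2\ln\frac{\sigma^2}{v}\Big\}\le A_\sigma(v)\le4\sigma^2\ln\frac{4\sigma^2}{v}.
$$
*Moreover, $A_\sigma(v)\sim2\sigma^2\ln(\sigma^2/v)$ as $v/\sigma^2\to0$. The largest fourth central moment of a law in $\mathcal G_\sigma$ with variance $v$ is $vA_\sigma(v)$.*

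**Theorem 1 (Closest pair with given variances).** *In either model, for $v\in[0,\sigma^2]$ and $w\in(0,\sigma^2]$,*
$$
\min\{\mathrm{KL}(P,Q):P,Q\text{ in the model},\ \mathrm{Var}\,P=v,\ \mathrm{Var}\,Q=w\}=\kappa(v,w).
$$

The value $\kappa(v,w)$ is attained by the two Bernoulli laws in (2), or by $\mathrm{Tri}(v,A)$ and $\mathrm{Tri}(w,A)$ with $A$ as in (4). The content of the theorem is that no other pair is closer. Our algorithm uses the following dual form.

**Lemma 2.** *In either model, let $v,w\in(0,\sigma^2]$.*

1. *If $v<w$, there is $\beta>0$ such that $\mathbb E_Qe^{-\beta(X-c)^2}\le e^{-\beta v-\kappa(v,w)}$ for all $c\in\mathbb R$ and all $Q$ in the model with variance at least $w$.*
2. *If $v>w$, there is $\lambda>0$ such that $\mathbb E_P\ln\frac{1+\lambda(X-c)^2}{1+\lambda w}\ge\kappa(v,w)$ for all $c\in\mathbb R$ and all $P$ in the model with variance $v$.*

**Corollary 1 (Sample variance).** *Let $\hat\sigma_n^2$ be the unbiased sample variance of $n\ge2$ i.i.d. draws from $Q$. If $Q$ is in either model and $0\le v<w\le\mathrm{Var}\,Q$, then*
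$$
\mathbb P[\hat\sigma_n^2\le v]\le\sqrt n\,e^{-(n-1)\kappa(v,w)}.
$$
*If $Q\in\mathcal B$ and $0<w=\mathrm{Var}\,Q<v\le1/4$, then*
$$
\mathbb P\big[\tfrac{n-1}{n}\hat\sigma_n^2\ge v\big]\le e^{-n\kappa(v,w)}.
$$
*For $0<v<\sigma^2$, neither exponent can be increased.*

## IV. The $\kappa$-LUCB Algorithm

The algorithm has the leader–challenger structure of LUCB [16] and VA-LUCB. It runs in epochs, each with fresh samples and a budget of $M$ pulls. Within an epoch, let $\ell=\ln(4NM)$ and let $T_i$ be the current number of pulls of arm $i$.

We use the median of means [17]. Given $n$ i.i.d. variables with mean $\mu$ and variance at most $w$, and given $j\le n$, let $\mathrm{med}_j$ be the median of the averages of $j$ disjoint blocks of size $\lfloor n/j\rfloor$. Chebyshev's inequality and a union bound over sets of $\lceil j/2\rceil$ blocks give
$$
\mathbb P[|\mathrm{med}_j-\mu|>t]\le\Big(\frac{8wj}{nt^2}\Big)^{j/2}.\tag{5}
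$$
Put $\rho_j(n)=e^{3\ell/j}\sqrt{8j/n}$. At $t=\sqrt w\,\rho_j(n)$, the right side of (5) equals $e^{-3\ell}$.

### A. Partition of the Arms

Each arm is *undecided*, *accepted* or *rejected*, and a decision stands until the epoch ends.

Let $\phi(w)^2=w$ in the bounded model and $\phi(w)^2=4\sigma^2w\ln(4\sigma^2/w)$ in the sub-Gaussian model, with $\phi(0)=0$. A law with variance $w$ has fourth central moment at most $\phi(w)^2$. The function $\phi$ is nondecreasing, while $\phi(w)/w$ is nonincreasing and at least $1$.

Suppose an undecided arm has produced $X_1,\dots,X_n$. Let $J=\lceil3\ell\rceil$ and $n'=\lfloor n/2\rfloor$. If $n'\ge J$, let $\tilde v$ be $\mathrm{med}_J$ of the $n'$ values $(X_{2t}-X_{2t-1})^2/2$, and put
$$
I=\{w\in[0,\sigma^2]:|\tilde v-w|\le\phi(w)\rho_J(n')\}.
$$
Otherwise put $I=[0,\sigma^2]$.

The arm is accepted if $I\subset[0,s]$, or if $n\ge2$ and
$$
(n-1)\,\kappa(\min\{\hat\sigma_n^2,s\},s)-2\ln n\ge\ell.\tag{6}
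$$
Failing that, it is rejected if $I\subset(s,\sigma^2]$, or if
$$
\inf_{c\in\mathbb R}\sup_{\lambda\ge0}\sum_{t=1}^n\ln\frac{1+\lambda(X_t-c)^2}{1+\lambda s}-\ln(n+1)\ge\ell.\tag{7}
$$
Tests (6) and (7) deliver the exact constant, and the set $I$ delivers the non-asymptotic bound. Test (7) bets on $(X-c)^2/s$, as in [18].

### B. Stopping Rule and Sampling Strategy

After the $n$-th pull of an arm with sample mean $\bar X_n$, form the intervals
$$
\bar X_n\pm\sigma\sqrt{6\ell/n}\qquad\text{and}\qquad\mathrm{med}_j\pm\sqrt s\,\rho_j(n),\quad j=1,\dots,n.\tag{8}
$$
Let $U_i$ be the smallest upper endpoint and $L_i$ the largest lower endpoint formed for arm $i$ so far in the epoch. Initially $U_i=\infty$ and $L_i=-\infty$. Correctness requires only that the intervals of *feasible* arms cover their means. This is why the median-of-means radii can use $s$ in place of $\sigma^2$.

**Algorithm 1 ($\kappa$-LUCB).** The input is the model, $s$, $\delta$, and a number $\eta\in(0,1]$.

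For $k=1,2,\dots$, start an epoch with $M=\lceil2^k/\delta\rceil$ and all arms undecided. Repeat the following until the epoch has made $M$ pulls.

1. If every arm is rejected, return "infeasible".
2. Let the leader $b$ be the non-rejected arm with the largest $U_i$. If $b$ is undecided, pull it and go to step 1.
3. Let the challenger $b'$ be the non-rejected arm other than $b$ with the largest $U_i$. If there is none, or if $U_{b'}<L_b$, return $b$.
4. Pull $b$ if $T_b<\eta T_{b'}$, and pull $b'$ otherwise.

## V. Bounds on the Time Complexity

Let $u_i=\max\{\sigma_i^2,s\}$. For $i\in\mathcal S$, let $y_i=u_i+\Delta_i^2$ and
$$
\gamma_i=\kappa(u_i,s)+\frac{\Delta_i^2}{y_i}\ln\frac{ey_i}{s}+\frac{\Delta_i^2}{\sigma^2}.
$$
The three terms correspond to three ways of discarding a suboptimal arm: showing that it is infeasible, showing that it would be worse if it were feasible, and showing that it is worse using the tail assumption alone. Define
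$$
H_{\mathcal R}=\sum_{i\in\mathcal R}\frac1{\kappa(\sigma_i^2,s)},\qquad H_{\mathcal S}=\sum_{i\in\mathcal S}\frac1{\gamma_i}.\tag{9}
$$
Both are functions of the gap profile.

### A. Time Complexity of $\kappa$-LUCB

For the non-asymptotic bound, let $h_i=\phi(u_i)^2/(\Delta_i^{\mathrm v})^2$ if $i\notin\mathcal F\cap\mathcal S$, and $h_i=\infty$ otherwise. Put
$$
\widetilde H=\sum_{i\in\mathcal R}h_i+\sum_{i\in\mathcal S}\min\Big\{\frac{y_i}{\Delta_i^2},h_i\Big\}.
$$
Every summand is at least $1$.

**Theorem 2 (Upper bound).** *In either model, $\kappa$-LUCB is $\delta$-PAC. On every instance,*
$$
\limsup_{\delta\downarrow0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}\le(1+\eta)H_{\mathcal R}+\frac C\eta H_{\mathcal S},
$$
*and for every $\delta$, $\mathbb E[\tau]\le C(\widetilde H/\eta)\ln\big(\widetilde H/(\eta\delta)\big)$.*

### B. Lower Bound

**Theorem 3 (Lower bound).** *Take any gap profile in the sub-Gaussian model, or any gap profile with $\mathcal S=\emptyset$ in the bounded model. There is an instance $\nu$ with this profile such that, for all $\delta$,*
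$$
\tau_\delta^\star(\nu)\ge\Big(H_{\mathcal R}+\frac{H_{\mathcal S}}{C}\Big)\ln\frac1{2.4\delta}.
$$

**Corollary 2 (The optimal hardness parameter).**

1. *In either model, if $\mathcal S=\emptyset$, then $H^\star=\sum_{i=1}^N1/\kappa(\sigma_i^2,s)$.*
2. *In the sub-Gaussian model, every profile satisfies*
$$
H_{\mathcal R}+H_{\mathcal S}/C\le H^\star\le H_{\mathcal R}+C\big(\sqrt{H_{\mathcal R}H_{\mathcal S}}+H_{\mathcal S}\big).
$$
*In particular, $H^\star=\Theta(H_{\mathcal R}+H_{\mathcal S})$ with universal constants.*
3. *In the sub-Gaussian model, for any fixed profile and threshold, as $\sigma\to\infty$,*
$$
H^\star\sim2\sigma^2\ln\frac{\sigma^2}{s}\ \sum_{i\in\mathcal R}\frac1{\sigma_i^2\ln(\sigma_i^2/s)-\sigma_i^2+s}.
$$

### C. Comparison to Hou *et al.* [1]

The table compares the contribution of a single arm in three basic regimes.

| Arm | Term in [1] | Term in (9) |
|---|---|---|
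| Risky, bounded, $\sigma_i^2\to s$ | $1/(\Delta_i^{\mathrm v})^2$ | $\sim2s(1-4s)/(\Delta_i^{\mathrm v})^2$ |
| Risky, sub-Gaussian, $\sigma_i^2\le2s$ | $128\sigma^4/(\Delta_i^{\mathrm v})^2$ | $\Theta\big(s\sigma^2\ln(4\sigma^2/s)/(\Delta_i^{\mathrm v})^2\big)$ |
| Feasible and suboptimal, sub-Gaussian, $\Delta_i^2\le s$ | $8\sigma^2/\Delta_i^2$ | $\Theta(s/\Delta_i^2)$ |

- **Upper bounds.** Term by term, $\widetilde H\le CH_{\mathrm{VA}}$ in the bounded model and $\widetilde H\le CH^{(\sigma)}_{\mathrm{VA},N}$ in the sub-Gaussian model. In both, the improvement is unbounded as the variances shrink.
- **Lower bound, bounded rewards.** Our hard instance is the Bernoulli instance already used in [1, App. G]. What is new is that no instance with the same profile is harder.
- **Lower bound, sub-Gaussian rewards.** Gaussian arms do not give the right answer. As $v\uparrow s$, the reciprocal divergence between centered Gaussians with variances $v$ and $s$ is asymptotic to $4s^2/(s-v)^2$. In contrast, $1/\kappa(v,s)\sim2s(A_\sigma(s)-s)/(s-v)^2$. By Lemma 1 the ratio is at least $(3\sigma^2/s-1)/2>1$, and it grows like $(\sigma^2/s)\ln(\sigma^2/s)$.

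## VI. Sketch of the Proof of Theorem 2

Fix an epoch and give each arm an infinite stream of samples. Let $\mathcal E$ be the event that, for every arm $i$ and every sample size $n\le M$:

- $\sigma_i^2\in I$;
- if $i$ is infeasible, (6) fails;
- if $i$ is feasible, (7) fails and all the intervals (8) contain $\mu_i$.

**Lemma 3.** *We have $\mathbb P[\mathcal E]\ge1-1/M$. On $\mathcal E$, any answer returned in the epoch is correct.*

Let $n_i$ be the first sample size at which the stream of arm $i$ triggers a decision, truncated at $M$. For $i\in\mathcal S$, let $m_i$ be the first sample size at which its stream gives $U_i\le\mu_i+\Delta_i/2$ and some radius in (8) is at most $\Delta_i/5$. Put $t_i=2m_i/\eta$ if $i$ is feasible, and $t_i=\min\{n_i,2m_i/\eta\}$ otherwise.

**Lemma 4.** *On $\mathcal E$, the epoch makes at most $1+(1+\eta)\sum_{i\in\mathcal R}n_i+2\sum_{i\in\mathcal S}t_i$ pulls.*

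**Lemma 5.** *For $i\notin\mathcal F\cap\mathcal S$, we have $n_i\le C\ell h_i$ on $\mathcal E$, and $\limsup_{M\to\infty}\mathbb E[n_i]/\ell\le1/\kappa(\sigma_i^2,s)$. For $i\in\mathcal S$,*
$$
\mathbb E[m_i]\le C\min\Big\{\frac{y_i}{\Delta_i^2}\Big(1+\frac{\ell}{\ln(ey_i/s)}\Big),\ 1+\frac{\sigma^2\ell}{\Delta_i^2}\Big\}.
$$

The complement of $\mathcal E$ adds at most one pull to the expected length of an epoch. When $\delta$ is small, the first epoch rarely exhausts its budget, so it determines the leading term. Appendix D gives the full proof.

## VII. Conclusion and Future Direction

In the worst case, a variance gap costs exactly $1/\kappa$ samples per unit of $\ln(1/\delta)$. The least favorable arms are Bernoulli for bounded rewards and three-point for sub-Gaussian rewards.

Two questions remain. The price of a suboptimal sub-Gaussian arm is determined here only up to a universal constant. For bounded rewards with $\mathcal S\ne\emptyset$, we prove only the upper bound, because the mean of an arm restricts its variance and the extremal laws need not fit a given profile.

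## Appendices

Appendices A and B prove Theorem 1 and Lemmas 1 and 2. Appendix C proves Corollary 1. Appendix D proves the upper bound. Appendix E proves the lower bound and Corollary 2.

### Appendix A. The Bounded Case

*Proof of Theorem 1 for $\mathcal B$.* We may assume $v\ne w$.

**Step 1: Reduction to three outcomes.** Let $\psi(x)=(x,1-x)^\top$, and let $\Sigma_R=\mathbb E_R[\psi\psi^\top]$ for a law $R$ on $[0,1]$. Then $\det\Sigma_R=\mathrm{Var}\,R$. For an orthonormal basis $e_1,e_2$ of $\mathbb R^2$, the numbers
$$
\langle e_1,\psi(x)\rangle^2,\qquad\langle e_2,\psi(x)\rangle^2,\qquad2x(1-x)
$$
are nonnegative and sum to one. They define a channel from $[0,1]$ to $\{1,2,3\}$.

Under input $R$, the first two output probabilities are the diagonal entries of $\Sigma_R$ in this basis. Their product is at least $\det\Sigma_R$, with equality if the basis diagonalizes $\Sigma_R$.

Choose the basis to diagonalize the matrix of whichever of $P,Q$ has the smaller variance, and let $p,q$ be the output laws. Passing from $(v,w)$ to $(p_1p_2,q_1q_2)$ keeps the smaller number and does not decrease the larger one. Hence it does not decrease $\kappa$. By data processing, it suffices to show that
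$$
\mathrm{KL}(p,q)\ge\kappa(v,w)\quad\text{whenever }p_1p_2=v,\ q_1q_2=w.\tag{S.1}
$$

Suppose first that $v=0$, say $p_1=0$. Since $q_1(1-q_1)\ge w$, we have $\mathrm{KL}(p,q)\ge d(0,q_1)\ge d(0,a(w))$. From now on let $v>0$. By compactness and lower semicontinuity, the left side of (S.1) has a minimizer $(p,q)$. The minimum is finite.

**Step 2: A minimizer has $p_3=0$.** Suppose $p_3>0$, which forces $q_3>0$. Replace $(p_1,p_2)$ by $(p_1e^{-x},p_2e^{x})$ and $(q_1,q_2)$ by $(q_1e^{-y},q_2e^{y})$, adjusting the third entries. For small $x,y$ this respects the constraints. Let $F(x,y)$ be the resulting divergence, and put $z_j=\ln\frac{p_jq_3}{q_jp_3}$. At the origin,
$$
\partial_xF=p_2z_2-p_1z_1,\qquad\partial_yF=p_1(1-e^{-z_1})-p_2(1-e^{-z_2}),
$$
and both must vanish.

If one $z_j$ is zero, so is the other. Then $p=q$, contradicting $v\ne w$. Otherwise, dividing the two equations gives $(1-e^{-z_1})/z_1=(1-e^{-z_2})/z_2$. The function $(1-e^{-z})/z=\int_0^1e^{-\theta z}d\theta$ is strictly decreasing. Thus $z_1=z_2=z\ne0$, and consequently $p_1=p_2$ and $q_1=q_2$. At such a point,
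$$
\nabla^2F(0,0)=2p_1\begin{pmatrix}1+z&-1\\-1&e^{-z}\end{pmatrix}.
$$
The determinant is negative because $(1+z)e^{-z}<1$. This contradicts minimality.

**Step 3: Conclusion.** With $p_3=0$, the divergence is affine in $y$. The admissible values of $y$ form a compact interval, and $q_3=0$ at its endpoints. So we may take $q_3=0$. The divergence is then $d(a(v),a(w))$ or $d(a(v),1-a(w))$. The second exceeds the first by $(1-2a(v))\ln\frac{1-a(w)}{a(w)}\ge0$. ∎

*Proof of Lemma 2 for $\mathcal B$.* For part 1, note that for $0<x<w$,
$$
\partial_x\kappa(x,w)=-\frac{2\big(\operatorname{artanh}z-\operatorname{artanh}\sqrt{1-4w}\big)}{z},\qquad z=\sqrt{1-4x}.
$$
Both $\operatorname{artanh}(z)/z$ and $-1/z$ increase with $z$, so $\kappa(\cdot,w)$ is convex on $[0,w]$. Take $\beta=-\partial_x\kappa(v,w)>0$. Then $\beta x+\kappa(x,w)$ is minimized over $[0,w]$ at $x=v$.

Let $R$ have density proportional to $e^{-\beta(X-c)^2}$ with respect to $Q$, and let $x=\min\{\mathrm{Var}\,R,w\}$. Theorem 1 gives
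$$
-\ln\mathbb E_Qe^{-\beta(X-c)^2}=\beta\,\mathbb E_R(X-c)^2+\mathrm{KL}(R,Q)\ge\beta x+\kappa(x,w)\ge\beta v+\kappa(v,w).
$$

For part 2, let $\alpha=a(v)$. The function $G(x)=e^{-\kappa(v,x)}$ is a constant multiple of $x^\alpha(1-a(x))^{1-2\alpha}$. It is concave on $[0,1/4]$, being a weighted geometric mean of the concave functions $x$, $1-a(x)$ and $1$.

The tangent to $G$ at $w$ has positive slope because $w<v$. It has positive intercept because $G(x)/x\to\infty$ as $x\downarrow0$. Hence, for some $\lambda>0$,
$$
G(x)\le G(w)\frac{1+\lambda x}{1+\lambda w}\qquad\text{for all }x\in[0,1/4].
$$

Let $g=1+\lambda(X-c)^2$. Let $R$ have density proportional to $1/g$ with respect to $P$, and let $x=\mathrm{Var}\,R>0$. Then
$$
\mathbb E_P\ln g=\mathrm{KL}(P,R)+\ln\mathbb E_Rg\ge\kappa(v,x)+\ln(1+\lambda x)\ge\kappa(v,w)+\ln(1+\lambda w).\qquad∎
$$

### Appendix B. The Sub-Gaussian Case

By scaling we take $\sigma=1$ and write $A(v)=A_1(v)$. For all real $x,t$,
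$$
\cosh(xt)-1\le2(e^{|xt|/2}-1)^2\le2(e^{x^2/2}-1)(e^{t^2/2}-1).\tag{S.2}
$$
The first inequality uses $\sinh z\le e^z-1$ for $z\ge0$. The second is the Cauchy–Schwarz inequality applied to the power series.

*Proof of Lemma 1.* Monotonicity follows from (3). So does $A(v)\ge3$, because $3^{j-1}\le(2j)!/(2^jj!)$. If $A=2\ln(1/v)\ge3$, then $2(v/A)(e^{A/2}-1)\le1$, and (S.2) shows that $\mathrm{Tri}(v,A)\in\mathcal G_1$.

Conversely, suppose $\mathrm{Tri}(v,A)\in\mathcal G_1$. Taking $t=\sqrt A$ in (3) gives $2(v/A)\sinh^2(A/2)\le e^{A/2}-1\le2\sinh(A/2)$. That is,
$$
\sinh(A/2)\le A/v.\tag{S.3}
$$
Since $\sinh(A/2)\ge(A/4)e^{A/4}$, we get $A\le4\ln(4/v)$. Substituting this into the right side of (S.3) gives $A\le(2+o(1))\ln(1/v)$.

Finally, $\mathrm{Tri}(v,A(v))$ has fourth moment $vA(v)$. The next lemma, with $c=\mathbb EX$, shows that this is the maximum. ∎

**Lemma 6.** *Let $X$ have a law in $\mathcal G_1$ with variance at least $u>0$. For every $c\in\mathbb R$, the variable $Y=(X-c)^2$ satisfies $\mathbb EY^2/(\mathbb EY)^2\le A(u)/u$.*

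*Proof.* Let $\xi=\mathbb EX-c$, let $\varepsilon$ be an independent uniform sign, and put $Z=\varepsilon(X-c)/\sqrt{1+\xi^2}$. Since
$$
\mathbb Ee^{t\varepsilon(X-c)}\le\cosh(t\xi)\,e^{t^2/2}\le e^{(1+\xi^2)t^2/2},
$$
the law of $Z$ lies in $\mathcal G_1$. It is symmetric, with variance $r=(\mathrm{Var}X+\xi^2)/(1+\xi^2)\in[u,1]$.

Put $A=\mathbb EZ^4/r\ge r$. Jensen's inequality under the law reweighted by $Z^2/r$ gives $\mathbb EZ^{2j}\ge rA^{j-1}$ for all $j\ge1$. By (3), the moment generating function of $Z$ dominates that of $\mathrm{Tri}(r,A)$. Hence $A\le A(r)\le A(u)$, and $\mathbb EY^2/(\mathbb EY)^2=A/r\le A(u)/u$. ∎

*Proof of Lemma 2 and Theorem 1 for $\mathcal G_1$.* We use a two-point comparison in the manner of Bennett [19]. Let $f(y)$ be $1-e^{-\beta y}$ or $\ln(1+\lambda y)$, with $\beta,\lambda>0$. Then $f$ is increasing, and $f(y)/y=\int_0^1f'(\theta y)d\theta$ is convex and decreasing.

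In the setting of Lemma 6, put $A=A(u)$ and $Y'=uY/\mathbb EY\le Y$. Then $\mathbb EY'=u$ and $\mathbb EY'^2\le uA$. Jensen's inequality under the law reweighted by $Y'/u$ gives
$$
\mathbb Ef(Y)\ge\mathbb Ef(Y')\ge(u/A)f(A).\tag{S.4}
$$

Apply this with $u=\max\{v,w\}$, and put $p=v/A$ and $q=w/A$. Both are at most $1/3$. Recall that
$$
d(p,q)=\sup_{\theta\in\mathbb R}\{\theta p-\ln(1-q+qe^\theta)\}.
$$
For $p>0$, the supremum is attained at a $\theta$ with the sign of $p-q$. For $p=0$, it is approached as $\theta\to-\infty$.

If $v<w$, take $\theta=-\beta A$. Then (S.4) gives
$$
-\beta v-\ln\mathbb E_Qe^{-\beta(X-c)^2}\ge\theta p-\ln(1-q+qe^\theta).
$$
If $v>w$, take $e^\theta=1+\lambda A$. Then (S.4) gives
$$
\mathbb E_P\ln\big(1+\lambda(X-c)^2\big)-\ln(1+\lambda w)\ge\theta p-\ln(1-q+qe^\theta).
$$
Optimizing over $\theta$ proves Lemma 2.

For Theorem 1, let $c$ be the mean of the law with the smaller variance. By the Donsker–Varadhan inequality $\mathrm{KL}(P,Q)\ge\mathbb E_Pg-\ln\mathbb E_Qe^g$, the left side of the relevant display is at most $\mathrm{KL}(P,Q)$. ∎

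### Appendix C. Proof of Corollary 1

Let $v>0$, take $\beta$ from Lemma 2, and put $z(c)=\mathbb E_Qe^{-\beta(X-c)^2}$. We have $\int z(c)\,dc=\sqrt{\pi/\beta}$ and $\sum_t(X_t-c)^2=(n-1)\hat\sigma_n^2+n(\bar X_n-c)^2$. Integrating over $c$ therefore gives
$$
\mathbb Ee^{-\beta(n-1)\hat\sigma_n^2}=\sqrt{\frac{\beta n}{\pi}}\int z(c)^n\,dc\le\sqrt n\,\big(\sup_cz(c)\big)^{n-1}.
$$
Markov's inequality and Lemma 2 give the first bound. The case $v=0$ follows by continuity.

For the second bound we use Csiszár's conditioning argument [20]. Let $E$ be the event in question, assumed to have positive probability, and let $P$ be the law of $X_1$ given $E$. By exchangeability, $P$ is the conditional mean of the empirical distribution. The variance is concave in the distribution, so $\mathrm{Var}\,P\ge v$. Thus
$$
-\ln\mathbb P[E]=\mathrm{KL}(\mathbb P[\,\cdot\mid E],Q^{\otimes n})\ge n\,\mathrm{KL}(P,Q)\ge n\kappa(v,w).
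$$

For optimality, let $Q$ be the extremal law in Theorem 1. It has finite support. The extremal $P$ is a limit of laws on that support with variance strictly beyond $v$, so the lower bound in Sanov's theorem gives the same exponent. ∎

### Appendix D. Proof of Upper Bound

*Proof of Lemma 3.* Let $X,X'$ be independent draws from arm $i$, and let $\mu_4$ be their fourth central moment. The variable $(X-X')^2/2$ has mean $\sigma_i^2$ and variance $(\mu_4+\sigma_i^4)/2\le\phi(\sigma_i^2)^2$. By (5) and the sub-Gaussian tail bound, the coverage requirements in $\mathcal E$ fail with total probability at most $NM(M+3)e^{-3\ell}\le1/(2M)$.

For an infeasible arm, Corollary 1 shows that (6) ever holds with probability at most $\sum_{n\ge2}n^{-3/2}e^{-\ell}\le2e^{-\ell}$.

For a feasible arm, take $c=\mu_i$ in (7) and put $\theta=\lambda s/(1+\lambda s)$. The exponential of the sum is
$$
W_n(\theta)=\prod_{t\le n}\big(1-\theta+\theta(X_t-\mu_i)^2/s\big),
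$$
a nonnegative supermartingale for each $\theta\in[0,1]$. It is a nonnegative combination of the polynomials $\theta^j(1-\theta)^{n-j}$. Each of these is at most $\binom nj^{-1}$, which is $n+1$ times its integral over $[0,1]$. So $\max_\theta W_n(\theta)\le(n+1)\int_0^1W_n(\theta)\,d\theta$, as in Cover [21]. By Ville's inequality, (7) ever holds with probability at most $e^{-\ell}$.

Since $2Ne^{-\ell}=1/(2M)$, we obtain $\mathbb P[\mathcal E]\ge1-1/M$.

On $\mathcal E$, accepted arms are feasible and rejected arms are infeasible. So the answer "infeasible" is correct if it is returned. If $b$ is returned, then $b$ is feasible, and every other feasible arm $i$ has $\mu_i\le U_i<L_b\le\mu_b$. ∎

*Proof of Lemma 4.* On $\mathcal E$, an infeasible arm is pulled at most $n_i$ times. This settles the case $\mathcal F=\emptyset$. Otherwise $i^\star$ is never rejected, and $U_{i^\star}\ge\mu_{i^\star}$ throughout.

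The radii in (8) are the same for all arms. Hence, for $i\in\mathcal S$,
$$
T_i\ge m_i\ \Rightarrow\ U_i\le\mu_{i^\star}-\tfrac12\Delta_i,\qquad T_{i^\star}\ge m_i\ \Rightarrow\ L_{i^\star}\ge\mu_{i^\star}-\tfrac25\Delta_i.\tag{S.5}
$$

Suppose $i\in\mathcal S$ is pulled at a time when $T_i\ge m_i/\eta$. Then $U_i<U_{i^\star}$, so $i$ is the challenger and $i^\star$ is the leader. Step 4 requires $T_{i^\star}\ge\eta T_i\ge m_i$. But then (S.5) gives $U_i<L_{i^\star}$, and step 3 would have stopped. So every $i\in\mathcal S$ is pulled at most $t_i$ times.

The arm $i^\star$ is pulled in three situations.

- It is an undecided leader. Then $T_{i^\star}<n_{i^\star}$.
- It is an accepted leader. Then $T_{i^\star}<\eta T_{b'}$.
- It is the challenger. Then $b\in\mathcal F\cap\mathcal S$ and $U_b\ge\mu_{i^\star}$, so $\eta T_{i^\star}\le T_b<m_b$.

Thus $i^\star$ is pulled at most
$$
1+\max\Big\{n_{i^\star},\ \eta\max_{i\in\mathcal R\setminus\{i^\star\}}n_i,\ \max_{i\in\mathcal S}t_i\Big\}
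$$
times. Summing over the arms proves the lemma. ∎

*Proof of Lemma 5.* **Non-asymptotic bound on $n_i$.** Write $v=\sigma_i^2$ and $\rho=\rho_J(n')\le e\sqrt{8J/n'}$. On $\mathcal E$ we have $v\in I$, so every $w\in I$ satisfies $|w-v|\le2\rho\,\phi(\max\{v,w\})$.

If $w\le s<v$, this forces $\Delta_i^{\mathrm v}\le2\rho\,\phi(u_i)$. The same holds if $v<s<w$, because $(w-v)/\phi(w)=(1-v/w)\cdot w/\phi(w)$ increases with $w$. Hence the arm is decided once $n'\ge J$ and $2\rho\,\phi(u_i)<\Delta_i^{\mathrm v}$. As $h_i\ge1$, this takes at most $C\ell h_i$ samples.

**Asymptotic bound on $n_i$.** Fix $0<\kappa'<\kappa(\sigma_i^2,s)$. Let $S_n$ be the left side of (6) if $\sigma_i^2<s$, and of (7) if $\sigma_i^2>s$. Then
$$
\mathbb E[n_i]\le\ell/\kappa'+2+\sum_{n\ge2}\mathbb P[S_n<\kappa'n].
$$
The sum does not depend on $M$, so it suffices to show that it is finite. We use the Hsu–Robbins theorem [22]: for i.i.d. square-integrable variables $Z_t$ and any $\epsilon>0$, $\sum_n\mathbb P[|\bar Z_n-\mathbb EZ|>\epsilon]<\infty$.

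If $\sigma_i^2<s$, apply it to $X$ and $X^2$, and use the continuity of $\kappa(\cdot,s)$.

If $\sigma_i^2>s$, take $\lambda$ from Lemma 2 and let $g_c(x)=\ln\frac{1+\lambda(x-c)^2}{1+\lambda s}$. Every $g_c$ has mean at least $\kappa(\sigma_i^2,s)$. The map $c\mapsto g_c(x)$ is $\sqrt\lambda$-Lipschitz. Also, $\mathbb E\inf_{|c|\ge B}g_c(X)\to\infty$ as $B\to\infty$, by monotone convergence. Take $B$ large and a fine grid in $[-B,B]$. This yields finitely many square-integrable functions, each with mean greater than $\kappa'$, such that every $g_c$ dominates one of them. Apply the Hsu–Robbins theorem to each.

**Bound on $m_i$.** Take $j=\lceil6\ell/\ln(ey_i/s)\rceil+4$ and $n_0=200e\,jy_i/\Delta_i^2\ge j$. For $n\ge n_0$, the corresponding radius in (8) is at most $\sqrt{8ejy_i/n}\le\Delta_i/5$. By (5),
$$
\mathbb P[m_i>n]\le\mathbb P[|\mathrm{med}_j-\mu_i|>\Delta_i/5]\le(n_0/n)^2.
$$
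So $\mathbb E[m_i]\le Cn_0$.

Likewise, for $n\ge150\sigma^2\ell/\Delta_i^2$, the first radius in (8) is at most $\Delta_i/5$, and $\mathbb P[m_i>n]\le e^{-n\Delta_i^2/(50\sigma^2)}$. Summing over $n$ gives the second bound. ∎

*Proof of Theorem 2.* By Lemma 3, a wrong answer has probability at most $\sum_k\delta2^{-k}=\delta$.

Let $\tau_M$ be the length of an epoch with budget $M$. The complement of $\mathcal E$ contributes at most $1$ to $\mathbb E[\tau_M]$. By Markov's inequality, the epoch exhausts its budget with probability at most $\mathbb E[\tau_M]/M$.

Put $H=\widetilde H/\eta\ge N$. Lemmas 4 and 5 give $\mathbb E[\tau_M]\le CH\ln(NM)$. So there is $M^\circ\le CH\ln(2H)$ such that every epoch with $M\ge M^\circ$ exhausts its budget with probability at most $1/2$.

The epochs with smaller budgets cost at most $CM^\circ$ in total, since the budgets grow geometrically. The first of the remaining epochs has budget at most $C(M^\circ+1/\delta)$. Together, the remaining epochs therefore cost at most $CH\ln(H/\delta)$ in expectation. This proves the non-asymptotic bound. It also shows that the algorithm stops almost surely, so it is $\delta$-PAC.

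Now put $H'=(1+\eta)H_{\mathcal R}+CH_{\mathcal S}/\eta$. Each $\gamma_i$ is at most three times its largest term, and $\ell\sim\ln M$. So Lemmas 4 and 5 give $\limsup_{M\to\infty}\mathbb E[\tau_M]/\ln M\le H'$.

Fix $\epsilon\in(0,1)$. For small $\delta$, every epoch has $\mathbb E[\tau_M]\le(H'+\epsilon)\ln M\le\epsilon M$. Hence
$$
\mathbb E[\tau]\le(H'+\epsilon)\sum_{k\ge1}\epsilon^{k-1}\ln\lceil2^k/\delta\rceil.
$$
Divide by $\ln(1/\delta)$, let $\delta\downarrow0$, and then let $\epsilon\downarrow0$. ∎

### Appendix E. Proof of Lower Bound

We use the standard change-of-measure inequality [23, Lemma 1]; see [24] for a proof that does not assume mutual absolute continuity. Let $\nu,\nu'$ be instances with different correct answers, and let $T_i$ now count all pulls of arm $i$. Every $\delta$-PAC algorithm with $\mathbb E_\nu[\tau]<\infty$ satisfies
$$
\sum_i\mathbb E_\nu[T_i]\,\mathrm{KL}(\nu_i,\nu_i')\ge\ln\frac1{2.4\delta}.\tag{S.6}
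$$

In the sub-Gaussian model we again take $\sigma=1$. We need the following criterion:
$$
|X|\le B,\quad\mathbb P[X\ne0]\le\pi,\quad2B^2\le\ln\Big(1+\frac1{2\pi}\Big)\quad\Longrightarrow\quad\text{the law of }X\text{ is in }\mathcal G_1.\tag{S.7}
$$
To see this, let $X'$ be an independent copy of $X$. Then
$$
\mathbb Ee^{t(X-\mathbb EX)}\le\mathbb Ee^{t(X-X')}\le\mathbb E\cosh(2tX)\le1+\pi(\cosh(2Bt)-1),
$$
and (S.2) bounds the right side by $e^{t^2/2}$.

**Lemma 7.** *Fix a sub-Gaussian profile and $i\in\mathcal S$. There are $P,Q\in\mathcal G_1$ with*
$$
\mathrm{Var}\,Q<s,\qquad\mathbb E_QX>\mathbb E_PX+\Delta_i,\qquad\mathrm{KL}(P,Q)\le C\gamma_i.
$$
*If $i$ is infeasible, then $\mathrm{Var}\,P=\sigma_i^2$. If $i$ is feasible, then $P$ is a point mass or a Gaussian with variance $s/2$.*

*Proof.* Drop the subscript $i$. Put $p_0=u/A(u)\le1/3$ and $p=\max\{p_0,\Delta^2/y\}$.

**Case (i): $y\le8s$.** Let $G\sim\mathcal N(0,s/2)$. For a feasible arm, take the laws of $G$ and $G+2\Delta$. Their divergence is $4\Delta^2/s\le32\gamma$.

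For an infeasible arm, let $x=s/u<1$ and $\theta^2=1-x/2$. Take the laws of
$$
G+\theta Z\qquad\text{and}\qquad G+2\Delta+\theta Z',
$$
where $Z\sim\mathrm{Tri}(u,A(u))$ and $Z'\sim\mathrm{Tri}(x^2u,A(u))$ are independent of $G$. Both laws are in $\mathcal G_1$, because $s/2+\theta^2\le1$. Their variances are $u$ and $s(1-(1-x)^2/2)<s$. By data processing,
$$
\mathrm{KL}(P,Q)\le4\Delta^2/s+d(p_0,x^2p_0).
$$
The function $F(t)=d(p_0,e^{-t}p_0)$ has derivative $1-(1-p_0)/(1-p_0e^{-t})$. This derivative is concave on $[0,\infty)$ and vanishes at $0$, so $F(2t)\le4F(t)$. Hence $d(p_0,x^2p_0)\le4\kappa(u,s)$, and $\mathrm{KL}(P,Q)\le32\gamma$.

In the remaining cases $y>8s$, and we claim that
$$
p\ln(ey/s)\le8\gamma.\tag{S.8}
$$
This is immediate if $p=\Delta^2/y$. Otherwise $\Delta^2/y<1/3$, so $u>y/2>4s$. Then
$$
\kappa(u,s)\ge p_0\big(\ln(u/s)-1\big)\ge\tfrac18p_0\ln(2eu/s)\ge\tfrac18p\ln(ey/s).
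$$

**Case (ii): $y>8s$ and $p\ge2^{-11}$.** Let $P$ be the point mass at $0$ for a feasible arm, and uniform on $\{\pm\sqrt u\}$ otherwise. Let $Q$ be the mixture that gives weight $\epsilon=\frac{s}{6y}e^{-10y}$ to $P$ and the rest to the point $2\Delta$.

Under $Q$, the variable $X-2\Delta$ is nonzero with probability at most $\epsilon$, and its square is at most $5y$. Hence $Q\in\mathcal G_1$ by (S.7), and $\mathrm{Var}\,Q\le5\epsilon y<s$. The mean of $Q$ is $2\Delta(1-\epsilon)>\Delta$. Finally, by (S.8),
$$
\mathrm{KL}(P,Q)\le\ln(1/\epsilon)\le\ln(6y/s)+10+10\Delta^2\le C\gamma.
$$

**Case (iii): $y>8s$ and $p<2^{-11}$.** Now $u>y/2>4s$, so the arm is infeasible. Put $\pi=16p$, and define $B>0$ by $\pi(1-\pi)B^2=u$. Let $P$ and $Q$ be the laws of $-B\cdot\mathrm{Bern}(\pi)$ and $-B\cdot\mathrm{Bern}(\pi s/(2u))$.

Since $u\le\pi B^2\le2u$, we have $\mathrm{Var}\,Q<s$. The means differ by at least $\pi B/2\ge2\sqrt{pu}>\Delta$. By (S.8), $\mathrm{KL}(P,Q)\le\pi\ln(2u/s)\le C\gamma$.

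It remains to check that both laws are in $\mathcal G_1$. From (S.3), $e^{A(u)/2}-1\le2/p_0$. Thus $u\le2p_0\ln(1+2/p_0)\le2p\ln(1+2/p)$, and
$$
2B^2\le\frac{u}{4p}\le\frac12\ln\Big(1+\frac2p\Big)\le\ln\Big(1+\frac1{32p}\Big).
$$
The last step uses $(1+z)^2\ge1+64z$ for $z=1/(32p)>64$. So (S.7) applies to both laws. ∎

*Proof of Theorem 3.* We may assume $\mathbb E_\nu[\tau]<\infty$.

**Bounded model.** Let $\nu_i=\mathrm{Bern}(a(\sigma_i^2))$. Since $a$ is increasing, no arm is suboptimal, and the instance has the required profile.

Replace arm $i$ by $\mathrm{Bern}(a(w))$, with $w$ close to $s$ and on the opposite side of $s$ from $\sigma_i^2$. If $i$ was infeasible, it becomes the unique best feasible arm. If $i=i^\star$, no feasible arm remains. Letting $w\to s$ in (S.6) gives
$$
\mathbb E_\nu[T_i]\ge\frac{1}{\kappa(\sigma_i^2,s)}\ln\frac1{2.4\delta}.\tag{S.9}
$$

**Sub-Gaussian model: construction of the instance.**

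- The arm $i^\star$, if it exists, has law $\mathrm{Tri}(\sigma_{i^\star}^2,A(s))$ and so has mean $0$.
- Each other risky arm has law $\mathrm{Tri}(\sigma_i^2,A(\sigma_i^2))$, shifted to have mean $1$.
- Each suboptimal arm has the law $P$ of Lemma 7, shifted to have mean $-\Delta_i$.

**Sub-Gaussian model: change of measure.** For an infeasible risky arm $i$, use $\mathrm{Tri}(w,A(\sigma_i^2))$ with the same shift and $w<s$. This makes $i$ the best feasible arm. Letting $w\uparrow s$ gives (S.9).

For a suboptimal arm $i$, use the law $Q$ of Lemma 7 with the same shift as $P$. This makes $i$ the best feasible arm, so
$$
\mathbb E_\nu[T_i]\ge\frac{1}{C\gamma_i}\ln\frac1{2.4\delta}.
$$

For $i^\star$, use $(1-\epsilon)\mathrm{Tri}(s,A(s))+\epsilon\,\mathcal N(0,1)$. This is a mixture of centered laws in $\mathcal G_1$, so it lies in $\mathcal G_1$. Its variance exceeds $s$, and the divergence is at most $\kappa(\sigma_{i^\star}^2,s)-\ln(1-\epsilon)$.

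The best remaining feasible arm may now be tied with others. In that case, add an independent $\mathrm{Bern}(\epsilon)$ variable to one of the tied arms. That arm stays in $\mathcal G_1$, since $s/2+1/4\le1$, and its variance stays below $s$ for small $\epsilon$. This adds at most $-\mathbb E_\nu[\tau]\ln(1-\epsilon)$ to the left side of (S.6). Letting $\epsilon\downarrow0$ gives (S.9) for $i^\star$.

Summing over the arms completes the proof in both models. ∎

*Proof of Corollary 2.* Combine Theorems 2 and 3. If $\mathcal S=\emptyset$, let $\eta\downarrow0$. Otherwise take $\eta=\min\{1,\sqrt{H_{\mathcal S}/H_{\mathcal R}}\}$. This gives parts 1 and 2.

For part 3, $H_{\mathcal S}\le\sum_{i\in\mathcal S}y_i/\Delta_i^2$ stays bounded as $\sigma\to\infty$. Lemma 1 gives $A_\sigma(u_i)\sim2\sigma^2\ln(\sigma^2/s)$. Also, $A\,d(v/A,s/A)\to v\ln(v/s)-v+s$ as $A\to\infty$. So $H_{\mathcal R}$ has the stated asymptotics, and $H^\star\sim H_{\mathcal R}$ by part 2. ∎
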